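# How Many Materials Can a Hyperspectral Pixel Contain Before Coupled Structured Matrix Factorization Fails?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known recovery guarantee for coupled structured matrix factorization (CoSMF) in hyperspectral super-resolution allows at most $m$ materials in each hyperspectral pixel, where $m$ is the number of multispectral bands. This paper determines the true limit in the noiseless case. For spectra in general position, the guarantee holds whenever any $t\ge2$ sub-pixels of a hyperspectral pixel together contain at most $m+t-1$ materials. One hyperspectral pixel may therefore contain arbitrarily many materials. The condition is also necessary. When the blur windows are disjoint, it is necessary for each scene. Under an arbitrary blur of sufficient resolution ratio, it characterizes the sets of mixtures that can be resolved in every spatial arrangement.

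## 1. Introduction

Hyperspectral super-resolution (HSR) fuses a multispectral (MS) image, which has fine pixels and few bands, with a hyperspectral (HS) image, which has coarse pixels and many bands. A standard way to obtain the super-resolution (SR) image is coupled structured matrix factorization (CoSMF) [1, 2].

The recovery theory of this approach rests on sparsity of the *coarse* pixels. Li, Ma and Wu [3] used local sparsity to prove exact recovery by a two-step procedure. Liu, Wu and Ma [4] then bounded the error of every globally optimal CoSMF solution. They assume that the number of materials in each HS pixel is at most the Kruskal rank of the MS signatures, and hence at most the number of MS bands. This excludes heavily mixed HS pixels, where super-resolution is most needed.

To our knowledge, that restriction has not been lifted. The coupled tensor guarantees [5–8] concern other estimators and require low-rank spatial structure. Identifiability results for the factorization of a single image [9], applied to the HS image, determine only the coarse abundances. Uniqueness results for non-negative sparse vectors [10, 11] require neighborliness of the signatures, which Kruskal rank does not imply.

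We ask for which mixtures Kruskal rank is enough. The answer is a counting condition on the sub-pixels of each HS pixel. Theorem 1 shows that it is sufficient, with an error bound that also covers scenes satisfying it only approximately. Theorem 2 shows that it is necessary.

Our notation is as follows. We write $[N]=\{1,\dots,N\}$. The $j$th column and $i$th row of $X$ are $x_j$ and $x^i$, both viewed as column vectors. A subscript set selects columns, and a superscript set selects rows or entries. The number of nonzero entries of $x$ is $\|x\|_0$, and $x_\pm=\max\{\pm x,0\}$. The Kruskal rank ${\rm krank}(X)$ is the largest $K$ for which any $K$ columns of $X$ are linearly independent. The unit simplex of $\mathbb R^N$ is $\mathcal U^N$, and $\mathcal U^{N\times L}$ is the set of $N\times L$ matrices with columns in $\mathcal U^N$.

## 2. Model

We use the model of [4]. The SR image $\bar X$ has $M$ bands and $L$ pixels, and is composed of $N\ge2$ materials:
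$$
Y_{\rm M}=F\bar X,\qquad Y_{\rm H}=\bar XG,\qquad \bar X=\bar A\bar S. \tag{1}
$$
Here $\bar A\in[0,1]^{M\times N}$ holds the endmembers. The abundance matrix $\bar S\in\mathcal U^{N\times L}$ will also be called the *scene*. The spectral response is $F\in\mathbb R^{m\times M}$. The spatial response $G\in\mathbb R^{L\times L_{\rm H}}$ is non-negative, and its columns sum to one.

The *window* of HS pixel $i$ is $\mathcal L_i=\{j: g_{ji}>0\}$. Windows may overlap, and every SR pixel lies in at least one. The abundances of the HS image are $\bar S'=\bar SG$, and they satisfy
$$
{\rm supp}(\bar s_i')=\bigcup_{j\in\mathcal L_i}{\rm supp}(\bar s_j).
$$

## 3. Problem Statement

With $F$ and $G$ known, the CoSMF problem of [2] is
$$
\min_{A\in[0,1]^{M\times N},\ S\in\mathcal U^{N\times L}}\ \|Y_{\rm M}-FAS\|_F^2+\|Y_{\rm H}-ASG\|_F^2. \tag{2}
$$
A *solution* means a global minimizer. As there is no noise, every solution fits both images exactly. We seek the weakest condition on the supports of $\bar S$ under which $AS$ is close to $\bar X$ for every solution.

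Problem (2) does not promote sparsity, and the MS image alone may leave even a pure SR pixel ambiguous. For example, with one MS band, a material of intermediate brightness looks like a mixture of a darker and a brighter one. The analysis in [4] avoids this by letting the HS pixel rule out all but a few materials. We must treat HS pixels that rule out none.

## 4. The Main Result

We keep all the assumptions of [4] except sparsity.

**Assumption 1.** $\bar A$ has full column rank. Also, the scene has *pure HS pixels*, meaning that $\bar S'_{\mathcal K}=I$ for some index set $\mathcal K$.

**Assumption 2.** There is an $\epsilon\in[0,1/(4N))$ such that, for any two materials $k\ne l$, some band $b$ satisfies $\bar a_{bk}<1/N$ and $1-\bar a_{bl}\le\epsilon(1-N\bar a_{bk})$.

The sum-to-one constraint acts as one more band, so we define
$$
B=\begin{bmatrix}F\bar A\\ \mathbf 1^T\end{bmatrix}\in\mathbb R^{(m+1)\times N}
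$$
and fix an integer $K$ with $1\le K\le{\rm krank}(B)$. The spectra are in *general position* if ${\rm krank}(B)=m+1$. Let $\chi\ge0$ be the least constant such that
$$
\|x\|_2\le\chi\,\|x^{[N]\setminus\mathcal J}\|_2\qquad\text{whenever } Bx=0 \text{ and } |\mathcal J|\le K. \tag{3}
$$
This constant is finite because any $K$ columns of $B$ are linearly independent.

Call a list $(\mathcal J_j)$ of subsets of $[N]$ *$K$-admissible* if
$$
\Big|\bigcup_{j\in\mathcal T}\mathcal J_j\Big|\le K+|\mathcal T|-2\qquad\text{for every index set }\mathcal T\text{ with }|\mathcal T|\ge2. \tag{4}
$$
The following assumption replaces sparsity.

**Assumption 3.** For every $i$, the list $({\rm supp}(\bar s_j))_{j\in\mathcal L_i}$ is $K$-admissible.

It can be restated as a limit on the number of materials in an HS pixel.

**Fact 1.** *Suppose $|\mathcal L_i|\ge2$. Let $\tau_i$ be the least number of pixels in $\mathcal L_i$ that together contain all the materials of HS pixel $i$. The supports in $\mathcal L_i$ are $K$-admissible if and only if*
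$$
\|\bar s_i'\|_0\le K-2+\max\{2,\tau_i\}. \tag{5}
$$

The proof is in Appendix A. For spectra in general position, with $K=m+1$, each of the following windows is admissible.

- All its SR pixels are pure. The window may contain any number of materials, even if $m=1$.
- Its SR pixels draw on a common background of $m-1$ materials, and each contains at most one further material. Again the total is unrestricted.
- Each SR pixel has at most $k\ge2$ materials, and fewer than $km/(k-1)$ materials occur in mixed pixels. Indeed, if $t$ mixed pixels contain $u$ materials, then $u-t\le u(1-1/k)<m$, and adding pure pixels cannot increase $u-t$. Six bands thus allow arbitrary binary mixtures of eleven materials, together with any number of materials in pure form.

To cover other scenes as well, let
$$
\delta_i=\min_{(\mathcal J_j)\ K\text{-admissible}}\ \sum_{j\in\mathcal L_i}g_{ji}\sum_{k\notin\mathcal J_j}\bar s_{kj}. \tag{6}
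$$
This is the least weighted abundance that must be deleted to make window $i$ admissible. Assumption 3 says that every $\delta_i$ is zero.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then every solution $(A,S)$ to (2) satisfies*
$$
\|\bar A\bar s_j-As_j\|_2\le\sigma_{\max}(\bar A)\,\chi\,\frac{4N\epsilon+2\delta_i}{g_{ji}}\qquad\text{for all } i \text{ and all } j\in\mathcal L_i .
$$
*If Assumption 3 also holds, the error is at most $4N\epsilon\,\sigma_{\max}(\bar A)\chi/\gamma_j$, where $\gamma_j=\max_i g_{ji}$. In particular, recovery is then exact when $\epsilon=0$.*

The sparsity assumption of [4] implies Assumption 3 with $K={\rm krank}(F\bar A)$. In that case $\chi\le\sqrt{1+\kappa^2}$, where $\kappa$ is the condition number used in [4]. The bound in [4] has a smaller dimensional factor, but the same order in $\epsilon$, $\kappa$ and $\gamma_j$. Admitting heavily mixed HS pixels thus costs no extra power of the condition number.

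We turn to necessity. Call $\bar A$ *ideal* if it has full column rank, is in general position, and satisfies Assumption 2 with $\epsilon=0$. Call a scene with pure HS pixels *resolvable* if, for every ideal $\bar A$, every solution to (2) has $AS=\bar X$.

**Theorem 2.** *Let $F$ be any matrix of full row rank. Suppose $N\ge m+1$ and $M\ge N+3m$, and put $K=m+1$.*

*(a) If the windows are pairwise disjoint, a scene with pure HS pixels is resolvable if and only if it satisfies Assumption 3.*

*(b) Let the windows be arbitrary. Suppose that some set $\mathcal P$ of SR pixels meets only $q$ windows, where*
$$
|\mathcal P|>\max\{1,m-1\}\,q, \tag{7}
$$
*and that there are $N$ pairwise disjoint windows that miss $\mathcal P$. Let $\mathcal H$ be a family of nonempty subsets of $[N]$ that includes all singletons. Then all scenes with pure HS pixels and with supports in $\mathcal H$ are resolvable if and only if $\mathcal H$ is $K$-admissible.*

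*If $\mathcal H$ is not $K$-admissible, then for one such scene and an ideal $\bar A$, some solution makes an error larger than $1/3$ in an entry of the SR image.*

In part (b), $\mathcal H$ lists the mixtures that may occur, and the criterion does not depend on the shape of the blur. The size requirements are mild. The experiment in [4] has $(M,m,N)=(178,6,30)$, a $120\times120$ image, an $11\times11$ blur and down-sampling by 4. A $14\times14$ patch meets at most 36 windows, so (7) holds, and more than 30 disjoint windows miss the patch.

The proof of Theorem 2 constructs two scenes with the same endmembers and the same observations. No method can distinguish them without further prior information. The ambiguity persists under small perturbations of $\bar A$, so assuming generic spectra does not remove it.

## 5. Proof of Theorem 1

Let $(A,S)$ be a solution. Taking the columns $\mathcal K$ of $\bar A\bar SG=ASG$ gives
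$$
\bar A=AR,\qquad R=(SG)_{\mathcal K}\in\mathcal U^{N\times N}.
$$
Since $\bar A$ has rank $N$, the matrix $R$ is invertible. Put $\tilde S=R^{-1}S$, so that $AS=\bar A\tilde S$. From $\mathbf 1^TR=\mathbf 1^T$ we get $\mathbf 1^T\tilde S=\mathbf 1^T$. The exact fit and the full column rank of $\bar A$ then give
$$
B\tilde S=B\bar S,\qquad \tilde SG=\bar SG. \tag{8}
$$
The matrix $\tilde S$ may have negative entries, but they are small.

**Fact 2.** *Under Assumptions 1 and 2, $\|(\tilde s_j)_-\|_1\le2N\epsilon$ for all $j$.*

This follows from [4, Proposition 2]. Appendix B gives a complete proof. The new step is the following.

**Proposition 1.** *Let $\tilde S$ be any matrix satisfying (8), with $\|(\tilde s_j)_-\|_1\le\nu$ for all $j$. Then*
$$
g_{ji}\,\|\tilde s_j-\bar s_j\|_2\le2\chi(\nu+\delta_i)\qquad\text{for all } i \text{ and all } j\in\mathcal L_i .
$$

The error in a pixel need not be close to $K$-sparse, so (3) does not control it directly. We use the other pixels of the window to split it into nearly $K$-sparse pieces. Related splittings include Rockafellar's decomposition into elementary vectors [12] and the sparse representation of Cai and Zhang [13].

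**Lemma 1.** *Let $\mathcal J_0,\dots,\mathcal J_n$ be $K$-admissible. Let $V=[v_1,\dots,v_n]\in\mathbb R^{N\times n}$, where $v_j$ is non-negative outside $\mathcal J_j$. Let $w\ge0$ be such that $V\mathbf 1-w$ is non-positive outside $\mathcal J_0$. Then there are finitely many vectors $c_p\ge0$ and $w_p\ge0$ with*
$$
\sum_pc_p=\mathbf 1,\qquad \sum_pw_p=w,\qquad \|Vc_p-w_p\|_0\le K\ \text{ for all }p .
$$

Lemma 1 is proved in Appendix C, and Proposition 1 is derived from it in Appendix D. Finally,
$$
\|\bar A\bar s_j-As_j\|_2\le\sigma_{\max}(\bar A)\,\|\tilde s_j-\bar s_j\|_2,
$$
so Proposition 1 with $\nu=2N\epsilon$ proves Theorem 1. ∎

Proposition 1 also carries polynomial-time recovery, as in [3], beyond sparse HS pixels. Under Assumption 1, the columns of $\bar A$ are the vertices of the convex hull of the HS pixels, and can be found by linear programming. A second linear program finds an $S\in\mathcal U^{N\times L}$ that fits both images with these endmembers. Under Assumption 3, Proposition 1 with $\nu=0$ shows that the result is $\bar X$. Assumption 2 is not needed for this.

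## 6. Proof of Theorem 2

**Sufficiency.** In (a), apply Theorem 1 with $\epsilon=0$. In (b), every member of $\mathcal H$ has at most $K$ elements, as is seen by pairing it with another member in (4). Hence (4) remains true when members are repeated. Every scene with supports in $\mathcal H$ therefore satisfies Assumption 3, and Theorem 1 applies again.

**A second solution.** For necessity we use two lemmas, proved in Appendices E and F. The first finds MS signatures that cannot detect a certain exchange of material between pixels. The second realizes these signatures through the given $F$.

**Lemma 2.** *Let $z_1,\dots,z_t\in\mathcal U^N$ with $t\ge2$, and let $\mu$ be their average. Suppose $\mathcal N={\rm supp}(\mu)$ has at least $m+t$ elements. For every $\eta>0$ there are nonzero vectors $d_1,\dots,d_t$ supported in $\mathcal N$, and a matrix $C\in\mathbb R^{m\times N}$, such that*
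$$
\sum_\ell d_\ell=0,\qquad \|z_\ell+d_\ell-\mu\|_\infty<\eta,\qquad \begin{bmatrix}C\\ \mathbf 1^T\end{bmatrix}d_\ell=0,\qquad {\rm krank}\begin{bmatrix}C\\ \mathbf 1^T\end{bmatrix}=m+1 .
$$

**Lemma 3.** *Let $F$ have full row rank, and let $M\ge N+3m$. For every $C\in\mathbb R^{m\times N}$ there is an $\bar A\in[0,1]^{M\times N}$ that contains the $N\times N$ identity as a row submatrix and satisfies $F\bar A=\theta C+y\mathbf 1^T$ for some $\theta>0$ and $y\in\mathbb R^m$.*

Call pairwise disjoint nonempty pixel sets $\mathcal P_1,\dots,\mathcal P_t$ *confusable* if there are weights $\lambda_j>0$ with
$$
\sum_{j\in\mathcal P_1}\lambda_jg^j=\dots=\sum_{j\in\mathcal P_t}\lambda_jg^j. \tag{9}
$$
We scale the weights so that the largest is 1.

Suppose that such sets exist and that $\bar s_j=z_\ell$ for $j\in\mathcal P_\ell$, where $z_1,\dots,z_t$ satisfy the hypothesis of Lemma 2. Apply that lemma with $\eta<\min_{k\in\mathcal N}\mu_k$, and then apply Lemma 3. The resulting $B$ has the same null space as the stacked matrix in Lemma 2. So the spectra are in general position and $Bd_\ell=0$. The identity submatrix gives full column rank and $\epsilon=0$, so $\bar A$ is ideal. Define
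$$
s_j=z_\ell+\lambda_jd_\ell\quad(j\in\mathcal P_\ell),\qquad s_j=\bar s_j\quad\text{otherwise}. \tag{10}
$$
Both $z_\ell$ and $z_\ell+d_\ell$ lie in $\mathcal U^N$, so $S\in\mathcal U^{N\times L}$ by convexity. We have $BS=B\bar S$. Also $SG=\bar SG$, by (9) and $\sum_\ell d_\ell=0$. Thus $(\bar A,S)$ is a solution, and $\bar AS\ne\bar X$ because $d_\ell\ne0$.

This construction is stable. Since $B_{\mathcal N}$ has full row rank, the orthogonal projector onto its null space varies continuously with $\bar A$. After a small perturbation of $\bar A$ within $[0,1]^{M\times N}$, the projected vectors $d_\ell$ are still nonzero, sum to zero and satisfy the strict bound in Lemma 2. So (10) still gives a second solution.

**Necessity in (a).** If Assumption 3 fails, some $t\ge2$ pixels of a window $\mathcal L_i$ contain at least $m+t$ materials. The windows are disjoint, so these pixels have $g^j=g_{ji}e_i$. As singletons they are confusable, with $\lambda_j$ proportional to $1/g_{ji}$. The construction above shows that the scene is not resolvable.

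**Necessity in (b).** Choose $\mathcal J_1,\dots,\mathcal J_t\in\mathcal H$ whose union has at least $m+t$ elements, with $t\ge2$ as small as possible.

If $t\ge3$, minimality implies that any $t-1$ of these sets cover at most $m+t-2$ elements. Each set then has at least two elements that belong to no other. Hence $2(t-1)\le m+t-2$, that is, $t\le m$. In all cases, therefore, $t-1\le\max\{1,m-1\}$.

We can also choose distinct elements $k_\ell\in\mathcal J_\ell$. For $t\ge3$, use the unshared elements just found. For $t=2$, use that both sets are nonempty and their union has at least two elements. Choose $z_\ell\in\mathcal U^N$ with support $\mathcal J_\ell$ and with $k_\ell$th entry at least $0.9$.

Tverberg's theorem [14] states that any list of at least $(t-1)(d+1)+1$ points in a $d$-dimensional real affine space can be split into $t$ parts whose convex hulls share a point. The points $g^j/\|g^j\|_1$, $j\in\mathcal P$, lie in an affine space of dimension $q-1$. By (7), there are at least $(t-1)q+1$ of them. Write the shared point as a convex combination of each part, and discard the pixels with zero coefficient. This gives confusable sets $\mathcal P_1,\dots,\mathcal P_t\subseteq\mathcal P$.

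Put $\bar s_j=z_\ell$ on $\mathcal P_\ell$. Fill the $k$th of the $N$ disjoint windows with pure material $k$, and make all remaining pixels pure. This scene has pure HS pixels and supports in $\mathcal H$. Apply (10), taking also $\eta\le1/15$. For each $\ell$,
$$
(z_\ell-\mu)_{k_\ell}=\frac1t\sum_{\ell'\ne\ell}(z_\ell-z_{\ell'})_{k_\ell}\ge0.8\,\frac{t-1}{t}\ge0.4 .
$$
Hence $\|d_\ell\|_\infty>0.4-1/15=1/3$. Since $\bar A$ contains the identity, a pixel with $\lambda_j=1$ has an error larger than $1/3$ in some band. ∎

For $m\ge3$ and $N\ge 2m$, the strict inequality in (7) cannot be relaxed to equality. Take disjoint windows of $m-1$ pixels each, and let $\mathcal H$ consist of $m$ disjoint pairs and all singletons. Then $\mathcal H$ is not admissible. Yet every window is admissible, because $2t\le m+t-1$ for $t\le m-1$.

## 7. Can Particular Spectra Do Better?

Theorem 2 concerns guarantees that hold for all spectra in general position. For one given $B$, linear programming duality provides a geometric test.

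**Proposition 2.** *Let $\mathcal J_j={\rm supp}(\bar s_j)$, and suppose $B_{\mathcal J_j}$ has full column rank for all $j\in\mathcal L_i$. The system*
$$
s_j\ge0,\quad Bs_j=B\bar s_j\quad(j\in\mathcal L_i),\qquad \sum_{j\in\mathcal L_i}g_{ji}s_j=\bar s_i' \tag{11}
$$
*has a unique solution if and only if there are $h\in\mathbb R^N$ and $y_j\in\mathbb R^{m+1}$ such that each $h-B^Ty_j$ is zero on $\mathcal J_j$ and positive outside $\mathcal J_j$.*

The proof is in Appendix G. The condition says that, when the $k$th MS signature is lifted to height $h_k$, every $\mathcal J_j$ becomes a lower face of the lifted convex hull. This persists under a small generic perturbation of $h$. It is therefore equivalent to the supports being faces of one *regular triangulation* of the MS signatures [15]. Similar convex certificates are used in martingale transport [16], and (11) is a finite martingale transport problem.

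For example, take $m=2$ and a window with the two supports $\{1,2\}$ and $\{3,4\}$, which violate (4). The solution to (11) is unique if the two segments of MS signatures are disjoint. It is not unique if they cross.

Our results also have a purely geometric consequence. Apply Propositions 1 and 2 and Lemma 2 to a single window with equal weights. For $N\ge m+1$, they show the following.

*A family of at least two nonempty subsets of $[N]$ extends to a regular triangulation for every placement of $N$ points in general position in $\mathbb R^m$ if and only if any $t\ge2$ of its members cover at most $m+t-1$ points.*

Related extension problems for points on the moment curve are studied in [17].

## 8. Conclusion

CoSMF does not need sparse HS pixels. With $m$ MS bands and spectra in general position, it suffices that any $t\ge2$ sub-pixels of an HS pixel contain at most $m+t-1$ materials. This condition is exact for individual scenes when the windows are disjoint, and exact for families of mixtures under general blurs of sufficient resolution ratio. For an individual scene with overlapping windows, we have proved sufficiency only. That case and the effect of noise remain to be studied.

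## Appendix

### A. Proof of Fact 1

Write $u=\|\bar s'_i\|_0$. If (4) holds, apply it to a smallest set of pixels containing all $u$ materials, adding one pixel if $\tau_i=1$. This gives (5).

Conversely, suppose (5) holds. If $\tau_i=1$, then $u\le K$ and (4) is immediate. Otherwise, let $t$ pixels contain $u'$ materials. Adding one pixel for each missing material shows that $\tau_i\le t+u-u'$. Hence $u'\le t+u-\tau_i\le K+t-2$. ∎

### B. Proof of Fact 2

The first part is the argument of [4, Proposition 2]. For each $k$, choose $\pi(k)$ with $r_{\pi(k),k}\ge1/N$. Given $l\ne k$, let $b$ be the band in Assumption 2. From $\bar A=AR$ we get $a_{b,\pi(k)}\le N\bar a_{bk}$, and therefore
$$
1-\bar a_{bl}=\sum_p(1-a_{bp})\,r_{pl}\ge(1-N\bar a_{bk})\,r_{\pi(k),l}.
$$
Thus $r_{\pi(k),l}\le\epsilon<1/N$. It follows that $\pi(l)\ne\pi(k)$, so $\pi$ is a permutation. Relabeling the columns of $A$ and the rows of $S$ leaves $\tilde S$ unchanged, so we may take $\pi$ to be the identity.

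Each column of $I-R$ now has $\ell_1$-norm at most $2N\epsilon<1/2$. The Neumann series gives
$$
\|\tilde s_j\|_1=\|R^{-1}s_j\|_1\le(1-2N\epsilon)^{-1}\le1+4N\epsilon .
$$
Since $\mathbf 1^T\tilde s_j=1$, the left side equals $1+2\|(\tilde s_j)_-\|_1$. ∎

### C. Proof of Lemma 1

Let $W=[V,\,-I]$, and set $\mathcal J_{n+k}=\{k\}$ for $k\in[N]$. Then, for every $j\in[n+N]$, column $j$ of $W$ is non-negative outside $\mathcal J_j$. Consider the pointed polyhedral cone
$$
\mathcal C=\{y\in\mathbb R^{n+N}:\ y\ge0,\ (Wy)_k\le0\text{ for all }k\notin\mathcal J_0\}.
$$
It contains $(\mathbf 1,w)$, which is therefore a finite sum of vectors $(c_p,w_p)$ on its extreme rays. It suffices to show that $\|Wy\|_0\le K$ whenever $y$ spans an extreme ray. Let $\mathcal Z={\rm supp}(y)$ and $s=|\mathcal Z|$.

Suppose first that $\mathcal Z\cap[n]=\emptyset$. Each unit vector $e_{n+k}$ lies in $\mathcal C$, so extremality forces $s=1$. Then $\|Wy\|_0=1\le K$.

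Now suppose that $\mathcal Z\cap[n]\ne\emptyset$, and put $\mathcal N=\mathcal J_0\cup\bigcup_{j\in\mathcal Z}\mathcal J_j$. Apply (4) to the index set $\{0\}\cup(\mathcal Z\cap[n])$. Each remaining index of $\mathcal Z$ adds at most one element to the union, so
$$
|\mathcal N|\le K+s-1. \tag{12}
$$
For $k\notin\mathcal N$, row $k$ of $W_{\mathcal Z}$ is non-negative, while $(Wy)_k\le0$ and $y^{\mathcal Z}>0$. Hence that row is zero. In particular, $Wy$ vanishes outside $\mathcal N$.

Let $\mathcal E=\{k\notin\mathcal J_0:(Wy)_k=0\}$. Suppose $y'$ is supported in $\mathcal Z$ and $W^{\mathcal E}y'=0$. Then $y\pm\theta y'\in\mathcal C$ for small $\theta>0$, and extremality makes $y'$ a multiple of $y$. Thus $W^{\mathcal E}_{\mathcal Z}$ has rank $s-1$, and so it has at least $s-1$ nonzero rows. By the previous paragraph, the indices of these rows lie in $\mathcal N$.

Therefore $Wy$ vanishes on at least $s-1$ elements of $\mathcal N$. By (12), $\|Wy\|_0\le K$. ∎

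### D. Proof of Proposition 1

Label the pixels of $\mathcal L_i$ as $0,\dots,n$, where $0$ is the pixel whose error we wish to bound, and write $g_j=g_{ji}$. Let $(\mathcal J_j)$ attain the minimum in (6). Let $\xi_j$ be $\bar s_j$ with its entries in $\mathcal J_j$ set to zero. Define
$$
d_j=g_j(\tilde s_j-\bar s_j),\qquad \rho_j=g_j\big((\tilde s_j)_-+\xi_j\big),\qquad v_j=d_j+\rho_j,\qquad w=\sum_{j=0}^n\rho_j .
$$
By (8), $Bd_j=0$ and $\sum_{j=0}^nd_j=0$. Also $\rho_j\ge0$ and
$$
\|w\|_1=\sum_{j=0}^n\|\rho_j\|_1\le\nu+\delta_i .
$$

Outside $\mathcal J_j$, the vector $v_j$ agrees with $g_j(\tilde s_j)_+$ and is non-negative. With $V=[v_1,\dots,v_n]$ we have $V\mathbf 1-w=-v_0$, which is non-positive outside $\mathcal J_0$. Take $c_p$ and $w_p$ from Lemma 1, and put
$$
x_p=\sum_{j=1}^n(c_p)_j\,d_j,\qquad \zeta_p=\sum_{j=1}^n(c_p)_j\,\rho_j-w_p .
$$
Then $Bx_p=0$, and $x_p+\zeta_p=Vc_p-w_p$ has at most $K$ nonzero entries. Outside these entries $x_p=-\zeta_p$, so (3) gives
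$$
\|x_p\|_2\le\chi\|\zeta_p\|_2\le\chi\Big(\sum_{j=1}^n(c_p)_j\|\rho_j\|_1+\|w_p\|_1\Big).
$$
We have $\sum_px_p=-d_0$ and $\sum_pc_p=\mathbf 1$. Since $w_p\ge0$, we also have $\sum_p\|w_p\|_1=\|w\|_1$. Summing over $p$ yields
$$
\|d_0\|_2\le\chi\Big(\sum_{j=1}^n\|\rho_j\|_1+\|w\|_1\Big)\le2\chi(\nu+\delta_i).\qquad∎
$$

### E. Proof of Lemma 2

We first work in the coordinates $\mathcal N$. Put $u=|\mathcal N|$ and $r=u-m-1$, so that $t-1\le r<u$. Consider the linear space of $u\times r$ matrices $D$ with $\mathbf 1^TD=0$. Any $r$ rows of such a matrix can be prescribed freely, so each $r\times r$ minor is a nonzero polynomial on this space. The matrices for which all these minors are nonzero therefore form a dense subset.

Choose $D$ in this subset so that its first $t-1$ columns satisfy $\|d_\ell-(\mu-z_\ell)\|_\infty<\eta/t$. Define $d_t$ to be $-\sum_{\ell<t}d_\ell$. Since $\sum_\ell(\mu-z_\ell)=0$, we get $\|d_t-(\mu-z_t)\|_\infty<\eta$. All $t$ vectors are nonzero, because $D$ has full column rank.

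The orthogonal complement of the range of $D$ has dimension $m+1$ and contains $\mathbf 1$. Complete $\mathbf 1$ to a basis of it, and use the other $m$ basis vectors as the rows of $C_{\mathcal N}$. The common null space of $C_{\mathcal N}$ and $\mathbf 1^T$ is then the range of $D$. A nonzero vector in that range has at most $r-1$ zeros, and hence at least $m+2$ nonzero entries. So any $m+1$ columns of $C_{\mathcal N}$ are affinely independent.

Choose the remaining columns of $C$ one at a time, each outside the finitely many affine hyperplanes spanned by $m$ earlier columns. Extend each $d_\ell$ by zeros. ∎

### F. Proof of Lemma 3

Among the columns of $F$, choose a basis of their span with maximum volume, and let $\mathcal E_1$ be its index set. Remove these columns, and repeat twice on what remains to obtain $\mathcal E_2$ and $\mathcal E_3$. A set is empty if only zero columns remain. The union $\mathcal E$ has at most $3m$ elements, so there are distinct bands $b_1,\dots,b_N$ outside it.

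By Cramer's rule and maximality of the volume, $f_{b_k}$ is a combination of each of the three bases with coefficients in $[-1,1]$. Averaging the three representations gives a vector $\alpha_k$, supported in $\mathcal E$, with $F\alpha_k=f_{b_k}$ and $\|\alpha_k\|_\infty\le1/3$.

Since $F_{\mathcal E_1}$ is invertible, there is a vector $\beta_k$, supported in $\mathcal E_1$, such that $F\beta_k$ is the $k$th column of $C$. Choose $\theta>0$ with $\theta\|\beta_k\|_\infty\le1/6$ for all $k$. Writing $\mathbf 1_{\mathcal E}$ for the indicator vector of $\mathcal E$, set
$$
\bar a_k=e_{b_k}+\tfrac12\mathbf 1_{\mathcal E}-\alpha_k+\theta\beta_k .
$$
All entries of $\bar A$ lie in $[0,1]$, and its rows $b_1,\dots,b_N$ form the identity. Moreover, $F\bar A=\theta C+\frac12(F\mathbf 1_{\mathcal E})\mathbf 1^T$. ∎

### G. Proof of Proposition 2

Suppose $h$ and $y_j$ exist. Every solution to (11) satisfies
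$$
0=h^T\sum_jg_{ji}(s_j-\bar s_j)=\sum_jg_{ji}(h-B^Ty_j)^T(s_j-\bar s_j)=\sum_jg_{ji}(h-B^Ty_j)^Ts_j .
$$
So each $s_j$ vanishes outside $\mathcal J_j$. The full column rank of $B_{\mathcal J_j}$ then gives $s_j=\bar s_j$.

For the converse we use strict complementarity [18]: if $\{x\ge0:Ex=f\}$ is nonempty, it contains a point $x$ for which some vector $E^Ty\ge0$ is positive exactly where $x$ is zero. Apply this to (11), whose only solution is $(\bar s_j)$. The $j$th block of $E^Ty$ has the form $g_{ji}(h-B^Ty_j)$, which gives the required vectors. ∎

## References

[1] N. Yokoya, T. Yairi and A. Iwasaki, "Coupled nonnegative matrix factorization unmixing for hyperspectral and multispectral data fusion," *IEEE Trans. Geosci. Remote Sens.*, 2012.

[2] Q. Wei, J. Bioucas-Dias, N. Dobigeon, J.-Y. Tourneret, M. Chen and S. Godsill, "Multiband image fusion based on spectral unmixing," *IEEE Trans. Geosci. Remote Sens.*, 2016.

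[3] Q. Li, W.-K. Ma and Q. Wu, "Hyperspectral super-resolution: Exact recovery in polynomial time," *IEEE Statistical Signal Processing Workshop*, 2018.

[4] H. Liu, R. Wu and W.-K. Ma, "Is there any recovery guarantee with coupled structured matrix factorization for hyperspectral super-resolution?" arXiv:1907.12728.

[5] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," arXiv:1804.05307.

[6] C. Prévost, K. Usevich, P. Comon and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," arXiv:1811.11091.

[7] M. Ding, X. Fu, T.-Z. Huang, J. Wang and X.-L. Zhao, "Hyperspectral super-resolution via interpretable block-term tensor modeling," arXiv:2006.10248.

[8] M. Ding and X. Fu, "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489.

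[9] O. Vu Thanh, N. Gillis and F. Lecron, "Bounded simplex-structured matrix factorization: Algorithms, identifiability and applications," arXiv:2209.12638.

[10] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci.*, 2005.

[11] M. Wang, W. Xu and A. Tang, "A unique 'nonnegative' solution to an underdetermined system: From vectors to matrices," arXiv:1003.4778.

[12] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, 1969.

[13] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, 2014.

[14] H. Tverberg, "A generalization of Radon's theorem," *J. London Math. Soc.*, 1966.

[15] J. A. De Loera, J. Rambau and F. Santos, *Triangulations: Structures for Algorithms and Applications*, Springer, 2010.

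[16] H. De March and N. Touzi, "Irreducible convex paving for decomposition of multi-dimensional martingale transport plans," arXiv:1702.08298.

[17] S. Lee and E. Nevo, "On an extension problem on the moment curve," arXiv:2511.14176.

[18] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
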